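\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsection{\thesection.\arabic{subsection}}
\renewcommand\thesectiondis{\arabic{section}}
\renewcommand\thesubsectiondis{\thesectiondis.\arabic{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\bC{{\mathbb C}}\def\bE{{\mathbb E}}\def\bP{{\mathbb P}}
\def\bU{{\mathbb U}}\def\bZ{{\mathbb Z}}
\def\bfa{{\mathbf a}}\def\bfb{{\mathbf b}}\def\bfq{{\mathbf q}}
\def\bfs{{\mathbf s}}\def\bfu{{\mathbf u}}\def\bfv{{\mathbf v}}
\def\bfw{{\mathbf w}}\def\bfx{{\mathbf x}}\def\bfy{{\mathbf y}}
\def\bfz{{\mathbf z}}
\def\clA{{\mathcal A}}\def\clC{{\mathcal C}}\def\clG{{\mathcal G}}
\def\clI{{\mathcal I}}\def\clJ{{\mathcal J}}\def\clK{{\mathcal K}}
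\def\clQ{{\mathcal Q}}\def\clR{{\mathcal R}}\def\clT{{\mathcal T}}
\def\clU{{\mathcal U}}\def\clV{{\mathcal V}}\def\clW{{\mathcal W}}
\def\clY{{\mathcal Y}}
\def\RF{{\mathcal X^n_{\mathsf{RF}}}}
\def\herm{{\mathsf H}}\def\pk{{\mathsf{pk}}}\def\pp{{\mathsf p}}
\def\len{{\mathsf{len}}}\def\snr{{\mathsf{snr}}}\def\conv{{\mathsf{co}}}
\def\KL{{\mathsf{KL}}}
\DeclareMathOperator{\avg}{avg}
\renewcommand{\Re}{{\rm Re}}\renewcommand{\Im}{{\rm Im}}

\begin{document}

\title{Constant PAPR for Every Codeword:\\ The Worst-Case Power Loss of Tone Reservation in OFDM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tone reservation for amplitude-limited OFDM when the amplitude constraint must hold for every data word and at every instant. For arbitrary complex data, a theorem of Boche and Farrell says that a bounded peak-to-average power ratio (PAPR) forces the fraction of data tones to vanish. We show that this obstruction does not affect the constellations used in practice. If each of $n$ tones is reserved with probability $\rho$, then with high probability this one reserved set gives all PSK and QAM words simultaneously a continuous-time power loss $O(\rho^{-1}\log(e/\rho))$, independent of $n$. We prove that no reserved set of the same size achieves a smaller order. The upper bound is a special case of an inequality for arbitrary data, which depends only on how unevenly the data energy is spread over the tones. We also find the exact threshold, $(1-\rho)/\rho$, for the amplitude that the reserved symbols need. It follows that systematic QAM codes with bounded PAPR exist, on a random information set, at every rate below $1/2$, and on no information set at rates above $1/2$. A conjecture of Haghighatshoar, Jung and Caire on the statistical width of tone reservation is a corollary.
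\end{abstract}

\section{Introduction}
The capacity of the band-limited Gaussian channel under an average power constraint has been known since Shannon \cite{shannon}. A power amplifier imposes a different constraint, on the amplitude of the waveform. The difference matters most for \emph{orthogonal frequency division multiplexing} (OFDM). With $n$ subcarriers, the \emph{peak-to-average power ratio} (PAPR) is about $\log n$ for a typical data word and is of order $n$ for the worst one.

\emph{Tone reservation} (TR) \cite{tellado} sets aside some subcarriers and fills them with symbols that lower the peak. The data are not distorted, no side information is sent, and the receiver simply discards the reserved tones. The survey \cite{wunder} lists the achievable performance and the limits of TR as unknown. The main theoretical result is negative. Boche and Farrell \cite{bf} used Szemer\'edi's theorem to show that if a fixed PAPR is guaranteed for every complex data vector, then the fraction of data tones tends to zero; see also \cite{bm}. They also explain why a guarantee for every word is wanted: a clipped waveform radiates out of band, and this may be strictly prohibited.

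There is evidence in the other direction. Ilic and Strohmer \cite{is}, building on the Kashin representations of Lyubarskii and Vershynin \cite{lv}, suggested that a fixed amount of redundancy should give all codewords a constant PAPR. Haghighatshoar, Jung and Caire \cite{hjc} expressed the PAPR of optimal TR as the width of a convex set. They regarded the result of \cite{bf} as a worst-case phenomenon, and they conjectured that the \emph{average} width over i.i.d.\ data stays bounded when a fixed fraction of the tones is reserved.

By duality, the worst case over all complex data is a comparison of $L^1$ and $L^2$ norms on the span of the data tones \cite{bf}. This comparison was studied by Bourgain and Talagrand \cite{tal} and by Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{gmpt}. Burstein, Iosevich and Krause \cite{bik1,bik2} recently obtained a squared norm ratio $O(\log n\log\log n)$ after removing any fixed fraction of a bounded orthonormal system. By \cite{bf}, no bound of this kind can be independent of $n$.

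Bounded PAPR at a positive rate is known for codes that may alter the data symbols, through Spencer's discrepancy theorem \cite{spencer,sh}. We remark that Spencer's count of sign sequences with small peaks, together with the Sauer--Shelah lemma, already yields \emph{some} information set of any density below $1/2$ on which every sign pattern has a low-peak completion. Convexified forms of that lemma \cite{st} can be used at higher densities. We have not seen this observation in the literature on TR. It gives neither a way to find the set nor the correct price of a high rate.

\noindent{\bf Contribution.}
We determine the worst-case performance of TR for PSK and QAM data, up to absolute constants. With $r$ reserved tones the optimal power loss has order $\min\{n,\frac nr\log\frac{en}r\}$, and a random reserved set, drawn once, attains it. Thus \emph{any} fixed fraction of reserved tones gives \emph{every} QAM word a constant PAPR. Our bound covers arbitrary data, and it shows that the obstruction of \cite{bf} concerns only words whose energy is very unevenly spread. We then find the exact amplitude threshold for the reserved symbols and the exact rate threshold for systematic codes. The conjecture of \cite{hjc} follows for random information sets. The main new step is an induction over clipping levels in the frequency domain, which removes all dependence on $n$ from the entropy method.

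\section{Statement of the Problem}

\subsection{Basic Setup}
Logarithms are natural, $j=\sqrt{-1}$, and $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. Let $\bfa(t)=(e^{-j2\pi kt})_{k\in[n]}$. A vector $\bfx\in\bC^n$ is sent as the waveform $\bfa(t)^\herm\bfx=\sum_kx_ke^{j2\pi kt}$, whose peak is
\[
\|\bfx\|_\pk=\max_{t\in[0,1)}|\bfa(t)^\herm\bfx|.
\]
The unit ball of this norm is the encoding space $\RF$ of \cite{hjc}.

TR splits $[n]$ into a reserved set $\clR$ and an information set $\clI$ of size $m$. For a nonzero data word $\bfs\in\bC^\clI$, the optimal peak and the \emph{power loss} are
\[
\pp(\bfs)=\min\{\|\bfx\|_\pk:\bfx_\clI=\bfs\},\qquad
\ell(\bfs,\clI)=\pp(\bfs)^2/\|\bfs\|_2^2 .
\]
As in \cite{hjc}, the power loss is our measure of PAPR. It gives no credit for the energy spent on reserved tones, so it bounds the ordinary PAPR from above. Always $1\le\ell\le n$, and $\pp$ is a norm. The minimizer is computed by the semi-definite program in \cite[Section 6]{hjc}.

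We call $\clR$ \emph{$\rho$-random} if each tone is reserved independently with probability $\rho$.

\subsection{Worst-Case Behaviour for Many Subcarriers}
We measure the unevenness of a word by
\[
H(\bfs)=1+\log\frac{n\|\bfs\|_\infty^2}{\|\bfs\|_2^2}\ \in\ [1,\,1+\log n].
\]
If $m\ge n/4$, then $H$ is bounded on all words over a fixed PSK or QAM constellation. The bad words of \cite{bf} live on short arithmetic progressions and have $H$ of order $\log n$.

\begin{theorem}\label{main}
Let $0<\rho\le1/2$ and let $\clR$ be $\rho$-random. With probability at least $1-C/(\rho n)$, every nonzero $\bfs\in\bC^\clI$ satisfies
\begin{equation}\label{eq:main}
\ell(\bfs,\clI)\le C\,\frac{H(\bfs)}{\rho}\log\frac{eH(\bfs)}{\rho},
\end{equation}
and in particular
\begin{equation}\label{eq:cube}
\pp(\bfs)^2\le C\,n\,\|\bfs\|_\infty^2\,\frac1\rho\log\frac e\rho .
\end{equation}
\end{theorem}

The probability refers only to the choice of $\clR$, and the word may depend on $\clR$ in any way. The density $\rho$ may depend on $n$. The dependence on $\rho$ cannot be improved by any design of the reserved set.

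\begin{theorem}\label{converse}
For every $\clR\subset[n]$ with $1\le r=|\clR|\le n/2$, there is a word $\bfs\in\{\pm1\}^\clI$ with
$\ell(\bfs,\clI)\ge c\min\{n,\frac nr\log\frac{en}r\}$. Consequently, up to absolute constants,
\begin{equation}\label{eq:minimax}
\min_{|\clR|=r}\ \max_{\bfs:\,|s_k|=1}\ \ell(\bfs,\clI)\ \asymp\ \min\Big\{n,\ \frac nr\log\frac{en}r\Big\}.
\end{equation}
\end{theorem}

Both theorems are proved in Section \ref{sec:bounds}. Section \ref{sec:cap} gives consequences for random data and achievable rates, and Section \ref{sec:limited} treats reserved symbols of limited amplitude.

\section{Polar of the Encoding Space}
The polar of $\RF$ is the compact, convex, symmetric set
\[
\clA=\conv\{e^{j\varphi}\bfa(t):\varphi,t\in\mathbb R\}
=\Big\{\int\bfa(t)\,\mu(dt):\|\mu\|\le1\Big\},
\]
where $\conv$ is the convex hull and $\|\mu\|$ is the total variation of a complex measure. Every $\bfz\in\clA$ has $\|\bfz\|_\infty\le1$. Let $\clC_\clI=\{\bfz\in\clA:\bfz_\clR=0\}$. Since $\pp$ is a quotient norm,
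\begin{equation}\label{eq:dual}
\pp(\bfs)=\max_{\bfz\in\clC_\clI}|\bfz_\clI^\herm\bfs| .
\end{equation}
This is the width formula of \cite{hjc}, where $\clC_\clI$ is written as a Toeplitz matrix inequality.

For a function $v$ on the circle $[0,1)$, put $\hat v=\int v(t)\bfa(t)\,dt\in\bC^n$. We need to represent $\bfz\in\clA$ by one function that is controlled in both $L^1$ and $L^2$. The proof of the next lemma follows Bourgain's interpolation argument \cite{bourgain}, with a two-frequency Calder\'on--Zygmund decomposition as in \cite{not}.

\begin{lemma}\label{lift}
There is an absolute constant $C_0$ such that every $\bfz\in\clA$ equals $\hat v$ for some $v$ with $\|v\|_{L^1}\le C_0$ and $\|v\|_{L^2}^2\le C_0(1+\|\bfz\|_2^2)$.
\end{lemma}
\begin{proof}
Let $P=1+\|\bfz\|_2^2$. Convolving a representing measure with the de la Vall\'ee Poussin kernel gives a trigonometric polynomial $f$ with $\hat f=\bfz$ and $\|f\|_{L^1}\le3$. Let $J$ run over the maximal dyadic arcs with $\avg_J|f|>12P$. Then $\sum|J|\le1/(4P)$, each arc has $\avg_J|f|\le24P$, and $|f|\le12P$ almost everywhere off these arcs.

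Let $g_J$ be the orthogonal projection of $f$, in $L^2(J)$, onto the span of $1$ and $e^{j2\pi nt}$. We have $|g_J|^2=\alpha+\beta\sin^2(\pi nt+\varphi)$ with $\alpha,\beta\ge0$. On any interval, the maximum of $\sin^2$ is at most $C$ times its mean. Hence
\[
\|g_J\|_\infty^2\le C\avg_J|g_J|^2=C\avg_J(f\bar g_J)\le C\|g_J\|_\infty\avg_J|f| .
\]
Put $b_J=(f-g_J)1_J$, $b=\sum b_J$ and $g=f-b$. Then $\sum\|b_J\|_{L^1}\le C$, $\|g\|_{L^1}\le C$ and $\|g\|_{L^\infty}\le CP$. So $\|g\|_{L^2}^2\le CP$.

Let $\Pi$ be the projection onto the frequencies in $[n]$, and set $v=g+\Pi b$. Then $\hat v=\bfz$, and
$\|\Pi b\|_{L^2}\le\|\bfz\|_2+\|g\|_{L^2}\le C\sqrt P$.
It remains to bound $\|\Pi b\|_{L^1}$. The tripled arcs $3J$ have total length at most $1/P$, so their union contributes at most $C$ by Cauchy--Schwarz.

The convolution kernel of $\Pi$ is $(e^{j2\pi nt}-1)h(t)$, where $h(t)=1/(1-e^{-j2\pi t})$ and $|h'(t)|\le C\,{\rm dist}(t,\bZ)^{-2}$. Let $t_J$ be the centre of $J$. Since $b_J$ is orthogonal to $1$ and to $e^{j2\pi nt}$, for $t\notin3J$ we have
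\[
\Pi b_J(t)=\int_Jb_J(u)\,(e^{j2\pi n(t-u)}-1)\,\big(h(t-u)-h(t-t_J)\big)\,du .
\]
The bound on $h'$ gives $\int_{t\notin3J}|\Pi b_J|\le C\|b_J\|_{L^1}$. Summing over $J$ completes the proof.
\end{proof}

The next lemma approximates each point of $\clA$, at all precisions, by vectors with short descriptions. It is a multiplicative-weights argument in which all precisions share one entropy budget. For earlier entropic and online-compression arguments on subsampled orthonormal systems, see \cite{bik1,bik2}. We prove the form that we need.

\begin{lemma}\label{compress}
Let $\clU\subset[n]$, $0<\theta\le1$ and $\theta_i=2^{-i}\theta$. There are a countable set $\clY\subset\bC^n$ and a function $\len\ge0$ on $\clY$, with $\sum_{\bfy\in\clY}e^{-\len(\bfy)}\le1$, such that the following holds. For every $\bfz\in\clA$ there are $\bfy^0,\bfy^1,\ldots\in\clY$ with $\max_{k\in\clU}|z_k-y^i_k|\le\theta_i$ and, for every $G\ge e$,
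\begin{equation}\label{eq:compress}
\sum_{i\ge0}\theta_i^2\,\len(\bfy^i)\le C\Big(\log G\cdot\log(4+\|\bfz\|_2^2)+\frac{|\clU|\theta^2}{G}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\bU=\{\pm1,\pm j\}$, let $\nu_0$ be the uniform probability measure on $[0,1)\times\bU$, and let $\phi(t,\zeta)=\zeta\bfa(t)$. Take $v$ from Lemma \ref{lift}. Write $v=\sum_{\zeta\in\bU}\zeta v_\zeta$, where the $v_\zeta\ge0$ are the positive and negative parts of $\Re\,v$ and $\Im\,v$. Put $C_1=2C_0$. Let $\mu$ have density $4v_\zeta(t)/C_1+c_0$ with respect to $\nu_0$, where $c_0\in[0,1]$ makes $\mu$ a probability measure. Since $\bE_{\nu_0}\phi=0$, we have $C_1\bE_\mu\phi=\bfz$. By Jensen's inequality, the relative entropy satisfies
\[
\KL(\mu\|\nu_0)\le\log\int\Big(\frac{d\mu}{d\nu_0}\Big)^2d\nu_0\le C\log(4+\|\bfz\|_2^2).
\]

Start from $\nu=\nu_0$ and run phases $i=0,1,\dots$, with step size $\eta_i=\theta_i/(2C_1)$. In phase $i$, repeat the following step as long as some $k\in\clU$ has $|z_k-C_1\bE_\nu\phi_k|>\theta_i$. Choose $\sigma\in\bU$ such that $\psi=\Re(\sigma\phi_k)$ satisfies $\bE_\mu\psi-\bE_\nu\psi\ge\eta_i$. Replace $\nu$ by the probability measure proportional to $e^{\eta_i\psi}\nu$.

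As $|\psi|\le1$, Hoeffding's lemma shows that a step changes $\KL(\mu\|\nu)$ by
\[
-\eta_i\bE_\mu\psi+\log\bE_\nu e^{\eta_i\psi}\le-\eta_i^2+\eta_i^2/2=-\eta_i^2/2 .
\]
So phase $i$ ends after finitely many steps, say $N_i$, and
\begin{equation}\label{eq:budget}
\sum_i\theta_i^2N_i\le C\log(4+\|\bfz\|_2^2).
\end{equation}
Let $\bfy^i=C_1\bE_\nu\phi$ at the end of phase $i$. It has the required accuracy.

The updates commute. Thus $\bfy^i$ is determined by the list $(M_0,\dots,M_i)$, where $M_h$ is the multiset of pairs $(k,\sigma)$ used in phase $h$. There are at most $e^N(1+4|\clU|/N)^N$ multisets of size $N\ge1$. Give each of them the cost
\[
\kappa(N)=2+2N+N\log(1+4|\clU|/N),\qquad \kappa(0)=2 .
\]
The sum of $e^{-\kappa}$ over all multisets is at most $e^{-2}/(1-e^{-1})<1/2$. Let the cost of a list be the sum of the costs of its multisets. Let $\clY$ consist of the vectors produced by all finite nonempty lists, and let $\len(\bfy)$ be the least cost of a list producing $\bfy$. These objects do not depend on $\bfz$, and $\sum e^{-\len}\le\sum_{i\ge1}2^{-i}=1$.

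Finally,
$\sum_i\theta_i^2\len(\bfy^i)\le\frac43\sum_h\theta_h^2\kappa(N_h)$.
The inequality $\log(1+x)\le\log G+x/G$ gives $\kappa(N)\le2+N(2+\log G)+4|\clU|/G$. Now \eqref{eq:compress} follows from \eqref{eq:budget}.
\end{proof}

\section{Upper and Lower Bounds on the Power Loss}\label{sec:bounds}
By \cite{bf} and \eqref{eq:dual}, the Euclidean radius of $\clC_\clI$ tends to infinity when $\clI$ has positive density. We will show that only a few large coordinates are responsible. To do so we bound the \emph{clipped energy}
\[
E_\theta(\bfz)=\sum_{k}\min\{|z_k|,\theta\}^2 .
\]
In the first three subsections $\clR$ is $\rho$-random with $\rho\le1/2$, and we write
\[
r=\rho n,\qquad\gamma=\log\frac e\rho,\qquad
\Lambda(\theta)=\log\Big(e+\frac{r\theta^2}{\gamma}\Big),\qquad
\Phi(\theta)=\frac{\Lambda(\theta)}\rho\log\frac{e\Lambda(\theta)}\rho .
\]
We may assume $r\ge2$, since otherwise Theorem \ref{main} is vacuous. The function $\Phi$ is increasing. For $K\ge1$ we have $\Lambda(K\theta)\le(1+2\log K)\Lambda(\theta)$, and therefore
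\begin{equation}\label{eq:growth}
\Phi(K\theta)\le(1+2\log K)^2\,\Phi(\theta)\le12\sqrt K\,\Phi(\theta).
\end{equation}

\subsection{A Single Clipping Level}
We apply Lemma \ref{compress} to the difference between $\bfz$ and a nearby centre, taken from a fixed set $\clW$. Let $d(\bfz,\clW)$ denote the Euclidean distance from $\bfz$ to $\clW$.

\begin{proposition}\label{step}
Fix $0<\theta\le1$ and a finite nonempty set $\clW\subset\bC^n$ that does not depend on $\clR$. Except with probability $2e^{1-1/\theta^2}/r+2e^{-2r/3}$, every $\bfz\in\clC_\clI$ satisfies
\begin{equation}\label{eq:step}
E_\theta(\bfz)\le\frac{C_2}\rho\Big[\Lambda(\theta)\big(\gamma+\log(4+d(\bfz,\clW)^2)\big)+\theta^2\log|\clW|\Big],
\end{equation}
where $C_2\ge1$ is an absolute constant.
\end{proposition}
\begin{proof}
Projection onto the convex set $\clA$ does not increase distances to points of $\clA$, so we may assume $\clW\subset\clA$. Put $\Lambda=\Lambda(\theta)$ and $\tau=\gamma\Lambda/\theta^2$. By Bernoulli's inequality,
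\[
e^\tau=e^{\gamma/\theta^2}\Big(1+\frac{r\theta^2}{e\gamma}\Big)^{\gamma/\theta^2}\ge r\,e^{1/\theta^2-1}.
\]

We use the double-sampling device of Vapnik and Chervonenkis \cite{vc}. Let $\clR'$ be an independent copy of $\clR$, and let $\clU=\clR\cup\clR'$. Given $\clU$, its points belong to $\clR$ independently with probability $1/(2-\rho)\ge1/2$. So a fixed set $\clT\subset\clU$ misses $\clR$ with conditional probability at most $2^{-|\clT|}$.

Take $\clY$ and $\theta_i$ from Lemma \ref{compress} for this $\clU$. For $\bfw\in\clW$, $\bfy\in\clY$ and $i\ge0$, let
\[
\clT(\bfw,\bfy,i)=\{k\in\clU:|w_k+2y_k|>2\theta_i\}.
\]
Let $\clG$ be the event that $|\clU|\le4r$ and that each of these sets which misses $\clR$ satisfies
\begin{equation}\label{eq:union}
|\clT(\bfw,\bfy,i)|\log2\le\log|\clW|+\len(\bfy)+i+1+\tau .
\end{equation}
A union bound given $\clU$, and Chernoff's bound for $|\clU|$, show that $\bP[\clG^c]\le e^{-\tau}+e^{-2r/3}$.

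Suppose that $\clG$ holds, and let $\bfz\in\clC_\clI$. Choose $\bfw\in\clW$ nearest to $\bfz$. Let $\bfy^i$ be the approximants of $(\bfz-\bfw)/2\in\clA$, and put $\clT_i=\clT(\bfw,\bfy^i,i)$. We have $|z_k-w_k-2y_k^i|\le2\theta_i$ on $\clU$. Since $\bfz_\clR=0$, the set $\clT_i$ misses $\clR$. It also contains every $k\in\clU$ with $|z_k|>4\theta_i$.

For $x>0$, taking the least $i$ with $x>4\theta_i$ shows that $\min\{x,\theta\}^2\le64\sum_i\theta_i^21\{x>4\theta_i\}$. We now use \eqref{eq:union}, and then \eqref{eq:compress} with $G=e^\Lambda$, for which $|\clU|\theta^2/G\le4\gamma$. This gives
\begin{equation}\label{eq:ghost}
\sum_{k\in\clR'}\min\{|z_k|,\theta\}^2\le64\sum_i\theta_i^2|\clT_i|\le Q(\bfz),
\end{equation}
where $Q(\bfz)\ge4$ is a large absolute constant times the bracket in \eqref{eq:step}.

Call $\clR$ bad if some $\bfz\in\clC_\clI$ has $\rho E_\theta(\bfz)>2Q(\bfz)$. For a bad $\clR$, fix such a $\bfz$. Over the choice of $\clR'$, the left side of \eqref{eq:ghost} has mean $\rho E_\theta(\bfz)>8$, and its variance is at most its mean. By Chebyshev's inequality it exceeds $Q(\bfz)$ with probability at least $1/2$, and then $\clG$ fails. Hence $\bP[\clR\text{ is bad}]\le2\bP[\clG^c]$, as required.
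\end{proof}

\subsection{Induction over the Clipping Levels}
With $\clW=\{0\}$, the bound \eqref{eq:step} contains $\log\|\bfz\|_2$, which grows with $n$. We remove this term by descending through the levels. The bounds at higher levels show that the large coordinates of $\bfz$ have few possible patterns. These patterns serve as the centres at the next level.

\begin{proposition}\label{energy}
With probability at least $1-C/r$, every $\bfz\in\clC_\clI$ and every $\theta>0$ satisfy
\[
E_\theta(\bfz)\le C\Phi(\theta),\qquad\sum_{k:\,|z_k|\ge\theta}|z_k|\le C\,\Phi(\theta)/\theta .
\]
\end{proposition}
\begin{proof}
Suppose that $E_{2^h\vartheta}(\bfz)\le D\,\Phi(2^h\vartheta)$ for all integers $h\ge0$. Then \eqref{eq:growth} gives
\begin{equation}\label{eq:tail}
\sum_{k:\,|z_k|\ge\vartheta}|z_k|\le\sum_{h\ge0}2^{h+1}\vartheta\,\frac{E_{2^h\vartheta}(\bfz)}{(2^h\vartheta)^2}\le82\,D\,\frac{\Phi(\vartheta)}\vartheta .
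\end{equation}
So the second claim follows from the first. Since $E_{2\theta}\le4E_\theta$, it is enough to prove
\begin{equation}\label{eq:claim}
E_\theta(\bfz)\le D\,\Phi(\theta)\qquad\text{for all }\bfz\in\clC_\clI\text{ and }\theta\in2^\bZ,
\end{equation}
with an absolute constant $D\ge1$ to be fixed below. For $\theta\le r^{-1/2}$ this is trivial, because $E_\theta\le n\theta^2\le1/\rho$.

\emph{The centres.} Put $\clW_1=\{0\}$. For $\theta\in2^\bZ$ with $r^{-1/2}<\theta<1$, let $K=K(\theta)$ be the least power of two with $K\ge1400\,D\,\Phi(\theta)/\rho$. Put $M=\rho/\theta^2$ and
\[
\clW_\theta=\Big\{K\theta\,\bfq:\ \bfq\in(\bZ+j\bZ)^n,\ \sum_k\big(|\Re\,q_k|+|\Im\,q_k|\big)\le M\Big\}.
\]
Each such $\bfq$ is a sum of at most $M$ vectors from a fixed set of size $4n$, so $|\clW_\theta|\le e^M(1+4n/M)^M$. As $\gamma\le1/\rho$, we have $n/M=r\theta^2/\rho^2\le e^{\Lambda(\theta)}/\rho^3$. Therefore
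\begin{equation}\label{eq:net}
\theta^2\log|\clW_\theta|\le\rho\log\big(5e\cdot e^{\Lambda(\theta)}/\rho^3\big)\le5\Lambda(\theta).
\end{equation}
None of these sets depends on $\clR$. We apply Proposition \ref{step} to all the pairs $(\theta,\clW_\theta)$. There are at most $1+\log_2r$ of them, and the failure probabilities sum to at most $C/r$. From now on we assume that \eqref{eq:step} holds for each pair.

\emph{Levels $\theta\ge1$.} Here $E_\theta(\bfz)=\|\bfz\|_2^2=:X$. Put $B=C_2\Lambda(1)/\rho$. Then \eqref{eq:step} gives
\[
X\le B\gamma+B\log(4+X)\le B\gamma+B\log(2B)+2+X/2 .
\]
Thus $X\le C\Phi(1)$, and \eqref{eq:claim} holds for all $\theta\ge1$ if $D$ is large.

\emph{Inductive step.} Let $r^{-1/2}<\theta<1$, and assume \eqref{eq:claim} at all dyadic levels above $\theta$. Let $\bfz\in\clC_\clI$ and $\vartheta=K\theta$. Round the real and imaginary parts of $\bfz/\vartheta$ towards zero, and call the result $\bfq$. Coordinates with $|z_k|<\vartheta$ are rounded to $0$. So by \eqref{eq:tail} and \eqref{eq:growth},
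\[
\sum_k\big(|\Re\,q_k|+|\Im\,q_k|\big)\le\frac{82\sqrt2\,D\,\Phi(\vartheta)}{\vartheta^2}
\le\frac{1400\,D\,\Phi(\theta)}{K^{3/2}\theta^2}\le M .
\]
Hence $\vartheta\bfq\in\clW_\theta$, and
\[
d(\bfz,\clW_\theta)^2\le\|\bfz-\vartheta\bfq\|_2^2\le2E_\vartheta(\bfz)\le24\,D\sqrt K\,\Phi(\theta)\le K^2 .
\]
Also $K\le2800\,D\,(e\Lambda(\theta)/\rho)^3$. Substituting these bounds and \eqref{eq:net} into \eqref{eq:step}, we obtain
\[
E_\theta(\bfz)\le\frac{C_2\Lambda(\theta)}\rho\big(\gamma+\log(4+K^2)+5\big)\le C_3\log(eD)\,\Phi(\theta),
\]
where $C_3$ is absolute and does not depend on $D$. Fix $D$ large enough for the levels $\theta\ge1$ and so that $C_3\log(eD)\le D$. This closes the induction.
\end{proof}

\subsection{Upper Bound on the Power Loss}
\begin{proof}[Proof of Theorem \ref{main}]
Assume the event of Proposition \ref{energy}. Let $\|\bfs\|_2=1$, and write $\beta=\|\bfs\|_\infty$ and $H=H(\bfs)$, so that $n\beta^2=e^{H-1}$. Put
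\[
\Psi=\frac H\rho\log\frac{eH}\rho\le\frac{\gamma H^2}\rho,\qquad\theta=\beta\sqrt\Psi .
\]
Then $r\theta^2/\gamma\le H^2e^{H-1}$. Hence $\Lambda(\theta)\le3H$ and $\Phi(\theta)\le9\Psi$. For $\bfz\in\clC_\clI$, we split the coordinates at the level $\theta$ and get
\[
|\bfz_\clI^\herm\bfs|\le\sqrt{E_\theta(\bfz)}+\beta\sum_{k:\,|z_k|\ge\theta}|z_k|
\le C\sqrt\Psi+C\beta\Psi/\theta\le C\sqrt\Psi .
\]
By \eqref{eq:dual} this proves \eqref{eq:main}. For any $\bfs\ne0$ it follows that
$\pp(\bfs)^2\le C(\gamma/\rho)H^2e^{1-H}\,n\|\bfs\|_\infty^2$.
Since $H^2e^{1-H}$ is bounded, \eqref{eq:cube} follows.
\end{proof}

\subsection{Lower Bounds on the Power Loss}
The converse adapts the packing method for Gelfand widths; see \cite{fpru}. In order to obtain a $\pm1$ word, we need a packing that is separated in the $\ell_1$ norm of the frequency domain.

\begin{proof}[Proof of Theorem \ref{converse}]
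If $\log(n/r)<40$, the bound $\ell\ge1$ suffices. Otherwise let $S=\lceil40r/\log(n/r)\rceil$, so that $S\le r$.

A random $S$-subset of $[n]$ shares more than $S/2$ points with a given one with probability at most $2^S(S/n)^{S/2}$. A greedy choice therefore gives a family of $S$-subsets $\clJ$, with pairwise intersections of size at most $S/2$, whose cardinality is at least
\[
(n/4S)^{S/2}\ge e^{10r}>57^{2r}.
\]
For each member let $\bfz^\clJ=S^{-1}\sum_{i\in\clJ}\pm\bfa(i/n)\in\clA$. By averaging, the signs can be chosen so that $\|\bfz^\clJ\|_4^4\le3n/S^2$. With $\Delta=n/\sqrt S$, this gives $\|\bfz^\clJ\|_1\le2\Delta$.

The vectors $\bfa(i/n)$ are orthogonal with squared norm $n$. So for $\clJ\ne\clJ'$, the difference $\bfu=\bfz^\clJ-\bfz^{\clJ'}$ has $\|\bfu\|_2^2\ge n/S$. By H\"older's inequality,
\[
\|\bfu\|_1\ge\|\bfu\|_2^3/\|\bfu\|_4^2\ge\Delta/(4\sqrt3)\ge\Delta/7 .
\]

All the $\bfz^\clJ$ lie in $\clK=\{\bfz\in\clA:\|\bfz\|_1\le2\Delta\}$. The projection of $\clK$ onto the coordinates in $\clR$ is a symmetric convex set of real dimension at most $2r$. By comparing volumes, it contains at most $57^{2r}$ points whose mutual distances, in its own norm, exceed $1/28$. So some difference $\bfu$ as above satisfies $\bfu_\clR=\bfw_\clR/28$ with $\bfw\in\clK$. Then
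\[
\bfz=(\bfu-\bfw/28)/3\in\clC_\clI,\qquad\|\bfz\|_1\ge\Delta/42 .
\]
Let $\bfs$ be the sign vector of $\Re\,\bfz_\clI$ or of $\Im\,\bfz_\clI$, whichever has the larger $\ell_1$ norm. By \eqref{eq:dual}, $\pp(\bfs)\ge\Delta/84$. Thus $\ell(\bfs,\clI)\ge n/(84^2S)$, which is the stated lower bound.

For the upper bound in \eqref{eq:minimax}, recall that $\ell\le n$; this also settles bounded $r$. For large $r$, take $\rho=r/(2n)$. With positive probability a $\rho$-random set has at most $r$ points and satisfies \eqref{eq:cube}. Enlarging the reserved set preserves \eqref{eq:cube}, since a word can be padded with zeros.
\end{proof}

For a random reserved set, the factor $H/\rho$ in \eqref{eq:main} is also necessary.

\begin{proposition}\label{uneven}
Fix $0<\rho\le1/2$ and $h\ge6$, and let $\clR$ be $\rho$-random. With probability tending to one as $n\to\infty$, some word has $H(\bfs)\le h$ and $\ell(\bfs,\clI)\ge h/(18\rho)$.
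\end{proposition}
\begin{proof}
Let $L=\lfloor h/(6\rho)\rfloor$, and cut $[n]$ into blocks of $2L$ consecutive tones. A block lies in $\clI$ with probability $(1-\rho)^{2L}\ge e^{-h/2}$. So with probability tending to one, the number $N$ of such blocks is at least $ne^{-h/2}/(3L)$.

On the $i$-th such block, with centre $k_i\in\bZ$, put $s_k=\epsilon_i(1-|k-k_i|/L)_+$ with $\epsilon_i=\pm1$. Put $s_k=0$ elsewhere. Then $\|\bfs\|_\infty=1$ and $\|\bfs\|_2^2\ge2NL/3$, so $H(\bfs)\le1+\log(9/2)+h/2\le h$.

We have $\bfs=\hat v$ for $v=F_L\sum_i\epsilon_ie^{j2\pi k_it}$, where $F_L$ is the Fej\'er kernel. For some choice of signs, $\|v\|_{L^1}\le\sqrt N$, and then $\bfs/\sqrt N\in\clC_\clI$. Now \eqref{eq:dual} gives $\ell(\bfs,\clI)\ge\|\bfs\|_2^2/N\ge2L/3\ge h/(18\rho)$.
\end{proof}

\section{Statistical Width and Achievable Rates}\label{sec:cap}
\subsection{Statistical Width}
The inequality that \cite{bf} rules out for the $\ell_2$ norm of the data holds for every $\ell_p$ norm with $p>2$.

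\begin{corollary}\label{lp}
On the event of Theorem \ref{main}, for every $p>2$ and every $\bfs\in\bC^\clI$,
\[
\pp(\bfs)\le C_p\sqrt{\rho^{-1}\log(e/\rho)}\;n^{1/2-1/p}\,\|\bfs\|_p ,
\]
where $C_p$ depends only on $p$.
\end{corollary}
\begin{proof}
Consider a word with at most $t\le n$ nonzero entries, each of modulus at most $\beta$. The function $u\log^2(e^2n/u)$ increases on $(0,n]$, so \eqref{eq:main} bounds its optimal peak by $C\beta\sqrt{t\gamma/\rho}\,\log(en/t)$.

Order the entries of $\bfs$ by decreasing modulus. Split them into the blocks of ranks $[t,2t)$, for $t=1,2,4,\dots$. On the block starting at $t$ we may take $\beta=t^{-1/p}\|\bfs\|_p$. The claim follows from the triangle inequality, because
$\sum_{t=2^i\le n}t^{1/2-1/p}\log(en/t)\le C_pn^{1/2-1/p}$.
\end{proof}

The statistical width of \cite{hjc} is $\overline\omega(\clC_\clI)=\bE_\bfs\,\pp(\bfs)^2$, for i.i.d.\ symbols. Fix $\lambda\in(0,1)$, and let $\clI$ be uniformly random of size $m=\lfloor\lambda n\rfloor$. Its complement can be coupled to contain a $\frac{1-\lambda}2$-random set with probability tending to one. By Corollary \ref{lp} and Jensen's inequality, with probability tending to one,
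\[
\frac{\overline\omega(\clC_\clI)}m\le\frac{C_p}{\lambda(1-\lambda)}\log\frac{e}{1-\lambda}\,\big(\bE|s_1|^p\big)^{2/p}.
\]
This proves the conjecture at the end of \cite[Section 6]{hjc} for every symbol distribution with a finite moment of some order $p>2$. QAM and Gaussian symbols are included.

\subsection{Achievable Rates}
Restore the bandwidth $W$, the block duration $T$, the amplitude $A$ and the noise parameter $N_0$ as in \cite{hjc}. Then $n=WT$, the input lies in $A\sqrt T\,\RF$, and each tone has complex Gaussian noise of variance $N_0$. Put $\snr=A^2/(WN_0)$.

By \eqref{eq:cube}, TR can transmit every word with $|s_k|^2\le c\rho A^2/(\gamma W)$. It therefore turns one OFDM block into $m$ uses of a memoryless amplitude-limited channel, on which any code for that channel may be used. A uniform input on the disc and the entropy power inequality show that the rate
\[
(1-\rho)\,W\log_2\Big(1+\frac{c\,\rho}{\log(e/\rho)}\,\snr\Big)
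\]
is achievable within a single block as $T\to\infty$. For $\rho=1/\log\snr$, this is $W(\log_2\snr-O(\log\log\snr))$. The full pre-log of peak-limited channels goes back to Shannon \cite{shannon}. Here it is attained by TR alone, so the multiplicative loss of degrees of freedom anticipated in \cite{hjc} can be avoided.

\section{Tone Reservation with Limited Reserved Symbols}\label{sec:limited}
A spectral mask may limit each reserved symbol to $B$ times the largest data amplitude. For the all-ones word, the waveform at $t=0$ then has modulus at least $|\clI|-B|\clR|$. If $|\clR|/n\to\rho$ and $B<(1-\rho)/\rho$, the power loss is therefore of order $n$, whatever the reserved set. The next theorem shows that this is the exact threshold.

\begin{theorem}\label{cap}
Fix $0<\rho<1$ and $B>(1-\rho)/\rho$, and let $\clR$ be $\rho$-random. There is a constant $K(\rho,B)$ such that, with probability at least $1-1/n$, every $\bfs\in\bC^\clI$ with $\|\bfs\|_\infty\le1$ has an extension $\bfx$ with
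\[
\bfx_\clI=\bfs,\qquad\|\bfx_\clR\|_\infty\le B,\qquad\|\bfx\|_\pk^2\le K(\rho,B)\,n .
\]
\end{theorem}

The proof does not use Section \ref{sec:bounds}. It applies Maurey's sampling method to level sets, as in \cite{sfbl,hr}. The resulting errors can be integrated over all levels with no logarithmic loss.

\begin{proof}
Here $C'$ denotes constants that depend only on $\rho$ and $B$. By the minimax theorem, the least peak of an admissible extension equals $\max_{\bfz\in\clA}(\Re\,\bfz_\clI^\herm\bfs-B\|\bfz_\clR\|_1)$. So it suffices to show that
\begin{equation}\label{eq:l1}
\|\bfz_\clI\|_1\le B\|\bfz_\clR\|_1+C'\sqrt n\qquad\text{for all }\bfz\in\clA .
\end{equation}

Let $\clV=\{3\sigma\,\bfa(i/(8n)):\sigma\in\bU,\ i\in[8n]\}$. By Bernstein's inequality, the maximum of a waveform on the grid $\{i/(8n)\}$ is at least $1-\pi/8$ times its peak. Hence
\begin{equation}\label{eq:grid}
\|\bfx\|_\pk\le\max_{\bfv\in\clV}\Re\,\bfv^\herm\bfx\quad\text{for all }\bfx,\qquad\text{that is,}\qquad\clA\subset\conv\,\clV .
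\end{equation}
Let $\mathfrak T_S$ be the family of all sets $\{k:|b_k|>u\}$, where $u\ge0$ and $\bfb$ is an average of $S$ elements of $\clV$. Then $|\mathfrak T_S|\le(n+1)e^S(1+32n/S)^S$.

Choose $\epsilon\in(0,1/2)$ such that $B'=(1-2\epsilon)B>(1-\rho)/\rho$. Put $\xi_k=1$ on $\clI$ and $\xi_k=-B'$ on $\clR$. These variables are independent, bounded and of negative mean, so $\bE e^{\alpha\xi_k}\le1$ for some $\alpha=\alpha(\rho,B)>0$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
\begin{equation}\label{eq:levels}
|\clT\cap\clI|-B'|\clT\cap\clR|\le\alpha^{-1}\big(\log|\mathfrak T_S|+S+\log n\big)
\quad\text{for all }S\ge1,\ \clT\in\mathfrak T_S .
\end{equation}

Assume \eqref{eq:levels}. Let $\bfz\in\clA$ and $n^{-1/2}\le\theta\le1$. Put $\Gamma=\log(en\theta^2)$ and $S=\lceil36\Gamma/(\epsilon\theta)^2\rceil$. Let $\bfb$ be the average of $S$ independent elements of $\clV$ with mean $\bfz$. Hoeffding's inequality gives $\bP[|b_k-z_k|>\epsilon\theta]\le4e^{-\Gamma}$ for each $k$. So we can fix $\bfb$ such that $|b_k-z_k|\le\epsilon\theta$ for all but at most $2/\theta^2$ indices.

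Take $\clT=\{k:|b_k|>(1-\epsilon)\theta\}$. Apart from the exceptional indices, $|z_k|>\theta$ implies $k\in\clT$, and $k\in\clT$ implies $|z_k|>(1-2\epsilon)\theta$. Since $32n/S\le n\theta^2$, \eqref{eq:levels} gives
\[
\#\{k\in\clI:|z_k|>\theta\}\le B'\,\#\{k\in\clR:|z_k|>(1-2\epsilon)\theta\}+C'\Big(\frac{\log^2(en\theta^2)}{\theta^2}+\log n\Big).
\]
Integrate over $\theta\in[n^{-1/2},1]$. The first term on the right contributes at most $B\|\bfz_\clR\|_1$. The second contributes at most $C'\sqrt n$, because $\int_1^\infty u^{-2}\log^2(eu^2)\,du$ is finite. The left side integrates to at least $\|\bfz_\clI\|_1-\sqrt n$. This proves \eqref{eq:l1}.
\end{proof}

If the reserved symbols must come from the data constellation, TR becomes a systematic code of rate $m/n$.

\begin{corollary}\label{systematic}
Let $\clQ$ be BPSK or a square QAM constellation, scaled so that its largest real part is $1$.
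\begin{enumerate}
\item Let $0<\lambda<1/2$, and put each tone in $\clI$ independently with probability $\lambda$. With probability at least $1-1/n$, every $\bfs\in\clQ^\clI$ extends to some $\bfx\in\clQ^n$ with $\|\bfx\|_\pk^2\le K(\lambda)\,n$.
\item Let $\lambda>1/2$. For every $\clI$ with $|\clI|\ge\lambda n$, there is $\bfs\in\clQ^\clI$ all of whose extensions $\bfx\in\clQ^n$ have $\|\bfx\|_\pk\ge(2\lambda-1)n$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use Spencer's theorem in its rounding form \cite{spencer,lsv}. If $\mathbf M$ is a real matrix with entries in $[-1,1]$ and at most $N$ rows and $N$ columns, then for each $\bfu$ with entries in $[-1,1]$ there is a $\pm1$ vector $\bfu'$ with $\|\mathbf M(\bfu-\bfu')\|_\infty\le C\sqrt N$.

Apply Theorem \ref{cap} with $\rho=1-\lambda$ and $B=1$. Conjugating $\bfx$ does not change its peak. So a real word in $[-1,1]^\clI$ has a real extension in $[-1,1]^n$ with peak $O_\lambda(\sqrt n)$. Round its reserved coordinates to $\pm1$, using the $32n$ rows $\frac13\Re\,\bfv_\clR^\herm$ with $\bfv\in\clV$. By \eqref{eq:grid}, the peak grows by at most $C\sqrt n$. This proves the first claim for BPSK. For QAM, treat the real and imaginary parts separately; the reserved symbols are then corner points of $\clQ$.

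For the second claim, take data symbols with real part $1$ and evaluate the waveform at $t=0$.
\end{proof}

Thus any error-correcting code over $\clQ$ can be given bounded PAPR by slightly more than doubling its length, with the same decoder and no loss of minimum distance.

\section{Concluding Remarks}
The proof of Theorem \ref{main} uses the harmonic structure only in Lemma \ref{lift}. For the Walsh basis on $n$ points that lemma is trivial, so the theorem also holds for the DS-CDMA systems of \cite{bf}. The upper bounds apply to optical OFDM as well, since its encoding space contains $\RF$ \cite{hjc}.

We have not optimized the constants. We have not treated the boundary cases $B=(1-\rho)/\rho$ and $\lambda=1/2$. For large $H$, the bounds in \eqref{eq:main} and Proposition \ref{uneven} differ by a logarithmic factor. Finally, our reserved sets are random, and we do not know an explicit set that satisfies \eqref{eq:cube}.

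\end{document}
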